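# Computing the truncated real radical in positive dimension from a moment matrix of linear order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real radical of a polynomial system can be read from the kernel of a maximum rank moment matrix of large enough order. Wang, Reid and Wolkowicz stated that the order need not exceed the degree of the equations, provided the kernel is ideal-like. We give a counterexample and prove a replacement.

Take equations of degree at most $d$ in $n$ variables, and suppose that every complex component of dimension at least two has Zariski dense real points. Then the kernel at order $e+7nd$ gives the real radical exactly up to degree $e$. There is no condition on the dimension, the multiplicities or the solutions at infinity, and the order is optimal up to an absolute constant. For arbitrary systems, we show that a polynomial bound on the order is equivalent to a polynomial degree bound in Hilbert's 17th problem.

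## 1 Introduction

Lasserre, Laurent and Rostalski [11] showed how to obtain the real radical of a system with finitely many real solutions by semidefinite programming (SDP). Baumbach and Bender [2] recently extended the method to sparse systems. Positive dimensional systems were treated by Ma, Wang and Zhi [14], by Wang, Reid and Wolkowicz [16], and by Baldi and Mourrain [1].

Let $I=\langle f_1,\dots,f_m\rangle\subseteq\mathbb R[x_1,\dots,x_n]$ with $\deg f_i\le d$. The basic step of these methods is to find a linear form $\lambda$ whose moment matrix of order $t$ satisfies

$$M_t(\lambda)\succeq0,\qquad f_1,\dots,f_m\in\ker M_t(\lambda),\qquad \operatorname{rank}M_t(\lambda)\text{ is maximum}.\tag{1.1}$$

The kernel always lies in the real radical, and generates it when $t$ is large [1, Theorem 3.3]. The proof goes through Real Nullstellensatz certificates. The best general degree bound for these that we know in the literature is the tower of five exponentials of Lombardi, Perrucci and Roy [13]. No bound on such certificates can be below $d^n$ (Example 7.3). Hua and Qu [9] obtained exact relaxations of linear order for square systems without solutions at infinity, but those systems have finitely many solutions.

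The main theorem of [16], Theorem 3.1, asserts that at order $t=d$ an ideal-like kernel equals the real radical truncated at degree $d$. Its proof uses the claim that an ideal-like kernel guarantees a flat extension. That claim is false, and Example 7.2 refutes the theorem for a system whose variety is a hyperplane.

We prove that the identity does hold up to degree $e$ at order $e+7nd$, if the components of dimension at least two have dense real points. The ideal-like condition is not needed. The result covers:

- every ideal whose ordinary radical is real, in any dimension;
- every ideal of dimension at most one;
- every system in two variables.

For $e\le nd$ the matrix has at most $(27d)^n$ rows. Example 7.1 shows that an order of about $nd/4$ can be necessary.

We do not remove the hypothesis on the components. Theorem 6.1 shows that doing so, even with a polynomial bound in place of a linear one, is equivalent to bounding the degrees in Hilbert's 17th problem by a polynomial in $n$ and $d$.

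The proof replaces one certificate of large degree by a long chain of deductions of small degree. Positive semidefiniteness lets the kernel follow the chain, as in repeated facial reduction. We build the chain from Frobenius roots in positive characteristic. These roots and their degree estimate come from the theory of test ideals of Blickle, Mustață and Smith [4]. The chain is modelled on the jumps of multiplier ideals studied by Ein, Lazarsfeld, Smith and Varolin [7]. For curves we adapt a signature count of Blekherman, Smith and Velasco [3].

## 2 Real radicals and moment matrices

The three lemmas of this section are standard. Proofs are in the Appendix.

### 2.1 Real radical

Let $P_j$ and $P_j^{\mathbb C}$ be the spaces of real and complex polynomials of degree at most $j$ in $x=(x_1,\dots,x_n)$. Throughout, $d\ge1$, $f_1,\dots,f_m\in P_d$ and $I=\langle f_1,\dots,f_m\rangle$. We write $V(\cdot)$ for complex zero sets and $V_{\mathbb R}(\cdot)$ for real ones.

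By the Real Nullstellensatz [5, §4.1], the real radical $\sqrt[\mathbb R]{I}$ consists of the real polynomials vanishing on $V_{\mathbb R}(I)$. Put $(\sqrt[\mathbb R]{I})_{\le e}=\sqrt[\mathbb R]{I}\cap P_e$.

**Lemma 2.1.** *Let $F$ be a finite set of complex polynomials in $\nu$ variables. There are $\nu$ linear combinations of $F$ whose zero set is the union of $V(F)$ and a finite set. There are $\nu+1$ linear combinations whose zero set is $V(F)$.*

### 2.2 Moment matrix

**Definition 2.1.** The *moment matrix* $M_t(\lambda)$ of a linear form $\lambda:P_{2t}\to\mathbb R$ is the matrix of the bilinear form $(p,u)\mapsto\lambda(pu)$ on $P_t$. Its kernel is denoted by $K=K(\lambda)\subseteq P_t$. For $t\ge d$, we call $\lambda$ *feasible of order $t$* if $M_t(\lambda)\succeq0$ and $f_1,\dots,f_m\in K$.

We extend $\lambda$ complex linearly. If $M_t(\lambda)\succeq0$, then

$$K_{\mathbb C}:=K+iK=\{p\in P_t^{\mathbb C}:\lambda(p\bar p)=0\},$$

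where the bar conjugates coefficients.

**Lemma 2.2.** *Let $M_t(\lambda)\succeq0$, $p\in K_{\mathbb C}$ and $u\in\mathbb C[x]$.*

*(a) If $\deg(pu)\le t-1$, then $pu\in K_{\mathbb C}$.*

*(b) If $\deg(pu)\le 2t-1$, then $\lambda(pu)=0$.*

**Lemma 2.3** (cf. [11]). *If $\lambda$ solves (1.1), then $K(\lambda)\subseteq K(\lambda')$ for every feasible $\lambda'$ of order $t$. In particular $K(\lambda)\subseteq\sqrt[\mathbb R]{I}$.*

We do not impose $\lambda(1)=1$. By Lemma 2.3, a solution of (1.1) can be scaled to satisfy this condition whenever some feasible form does.

## 3 The real radical up to a given degree

**Problem 3.1.** Given $f_1,\dots,f_m$ and $e\ge0$, find an order $t$ such that every solution of (1.1) satisfies

$$K\cap P_e=(\sqrt[\mathbb R]{I})_{\le e}.\tag{3.1}$$

**Definition 3.1.** An irreducible component of the complex variety $V(I)$ is *real* if its real points are Zariski dense in it.

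A component is real as soon as it contains a real point at which the reduced variety $V(I)$ is smooth.

**Theorem 3.1.** *Let $f_1,\dots,f_m\in\mathbb R[x_1,\dots,x_n]$ have degree at most $d$, and let $\lambda$ be feasible of order $t\ge e+7nd$.*

*(a) If $g\in P_e$ vanishes on $V_{\mathbb R}(I)$ and on every component of $V(I)$ of dimension at least two, then $g\in K$.*

*(b) If every component of $V(I)$ of dimension at least two is real and $M_t(\lambda)$ has maximum rank, then*

$$K\cap P_e=(\sqrt[\mathbb R]{I})_{\le e}.$$

*(c) If the components of dimension one are also real, then (b) already holds for $t\ge e+(n+1)d+1$.*

The proof uses the following two propositions, which are proved in Sections 4 and 5.

**Proposition 3.2.** *Let $M_t(\lambda)\succeq0$ and $g\in P_e$. Let $h_1,\dots,h_r\in\mathbb C[x]$ have degrees summing to at most $\sigma$, where $t\ge e+\sigma+1$. Suppose that $gh_i\in K_{\mathbb C}$ for all $i$, and that $V(h_1,\dots,h_r)\setminus V(g)$ is a finite set without real points. Then $g\in K$.*

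Here and below, zero polynomials are dropped from lists of equations.

**Proposition 3.3.** *Let $Z$ be a nonempty union of one dimensional components of $V(I)$. Suppose that $Z$ is stable under conjugation and has finitely many real points. Put $s=2(n-1)d$. Then no real linear form $\mu$ on $P_{2s}|_Z$ satisfies $\mu(w^2)>0$ for all nonzero $w\in P_s|_Z$.*

*Proof of Theorem 3.1.* By Lemma 2.1, choose linear combinations $h_0,\dots,h_n$ of the $f_i$ with zero set $V(I)$. They lie in $K_{\mathbb C}$.

(a) Put $s=2(n-1)d$ and

$$W=\{w\in P_s: gw\in K\}.$$

Let $\mathcal C$ be the set of one dimensional components of $V(I)$ on which $g$ does not vanish identically. Let $Z$ be the union of those members of $\mathcal C$ on which every element of $W$ vanishes. Then $Z$ is stable under conjugation, and its real points lie in the finite set $Z\cap V(g)$.

A real vector space is not a finite union of proper subspaces. So there is a $w_0\in W$ that vanishes identically on none of the other members of $\mathcal C$.

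We claim that

$$gp\in K\quad\text{for every }p\in P_{2s}\text{ vanishing on }Z.\tag{3.2}$$

The set $V(h_0,\dots,h_n,w_0)\setminus V(gp)$ contains no real point. It misses $Z$ and every component on which $g$ vanishes, and it meets each remaining curve in finitely many points. Hence it is finite.

We apply Proposition 3.2 to $gp\in P_{e+2s}$ and the equations $h_0,\dots,h_n,w_0$, with $\sigma=(n+1)d+s$. The order suffices, since

$$(e+2s)+\sigma+1=e+(7n-5)d+1\le t.$$

The products $gph_i$ and $gpw_0$ lie in $K_{\mathbb C}$ by Lemma 2.2(a). This proves (3.2).

Suppose $Z\neq\emptyset$. By (3.2), the form $\mu(p)=\lambda(g^2p)$ on $P_{2s}$ descends to $P_{2s}|_Z$. For $w\in P_s$ we have $\mu(w^2)=\lambda((gw)^2)\ge0$. Equality forces $w\in W$, and hence $w|_Z=0$. This contradicts Proposition 3.3. So $Z=\emptyset$, and (3.2) with $p=1$ gives $g\in K$.

(b) An element of $\sqrt[\mathbb R]{I}$ vanishes on every real component. So (a) gives one inclusion, and Lemma 2.3 gives the other.

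(c) For $g\in(\sqrt[\mathbb R]{I})_{\le e}$, the set $V(I)\setminus V(g)$ is now finite and has no real point. Also $gh_i\in K_{\mathbb C}$ by Lemma 2.2(a). Apply Proposition 3.2 with $\sigma=(n+1)d$, and then Lemma 2.3. ∎

Under the hypothesis of (b), one SDP therefore solves Problem 3.1.

> **Algorithm 1: TruncatedRealRadical$(F,e)$**
>
> **Input:** $F\subset P_d$, such that all components of $V(F)$ of dimension at least two are real, and an integer $e\ge0$.
>
> 1. Solve (1.1) with $t=e+7nd$.
> 2. Compute the kernel of the principal submatrix $M_e(\lambda)$, which equals $K\cap P_e$.
>
> **Output:** a basis of $(\sqrt[\mathbb R]{\langle F\rangle})_{\le e}$.

**Remark 3.1.** Let $e$ be the least degree in which $\sqrt[\mathbb R]{I}$ is generated. No kernel of order below $e$ can generate it. Under the hypothesis of (b), the kernel of order $e+7nd$ does.

**Remark 3.2.** The hypothesis may be checked on the output instead of the input. Let $\lambda$ solve (1.1), let $d'\ge d$, and put $I'=\langle K\cap P_{d'}\rangle$. Then $I\subseteq I'\subseteq\sqrt[\mathbb R]{I}$, and $\lambda$ is feasible for a basis of $K\cap P_{d'}$. If the components of $V(I')$ of dimension at least two are real and $t\ge e+7nd'$, part (a) gives (3.1).

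## 4 Frobenius roots and cancellation

### 4.1 Cancellation in low degree

Let $k$ be a field and fix $h_1,\dots,h_r\in k[x]$. For a linear subspace $A\subseteq k[x]$, put

$$[A]_T=\operatorname{span}\{ua:\ u\in k[x],\ a\in A\cup\{h_1,\dots,h_r\},\ \deg(ua)\le T\}.$$

In the next theorem, neither the number of factors nor the degree of the membership certificate affects the degree bound.

**Theorem 4.1.** *Let $k=\mathbb C$ and $\sum_i\deg h_i\le\sigma$. Let $p_1,\dots,p_N$, $N\ge1$, be nonzero polynomials whose product lies in $\langle h_1,\dots,h_r\rangle$. Let $A\subseteq k[x]_{\le\sigma}$ be a linear subspace such that, for all $j$ and all $c\in k[x]_{\le\sigma}$,*

$$p_jc\in[A]_{\sigma+\deg p_j}\ \Longrightarrow\ c\in A.\tag{4.1}$$

*Then $1\in A$.*

*Proof.* Write $p_1\cdots p_N=\sum_iu_ih_i$.

*Reduction to positive characteristic.* Fix $n,r,N,\sigma$, the degrees of the $h_i$ and $p_j$, and a bound on the degrees of the $u_i$. The assertion is then a first order sentence in the language of fields. Indeed, $A$ is given by a spanning family of $\dim k[x]_{\le\sigma}$ vectors, and an element of $[A]_T$ is a sum of at most $\dim k[x]_{\le T}$ products of bounded degree.

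A sentence that holds in all algebraically closed fields of positive characteristic holds in $\mathbb C$ [15, Corollary 2.2.10]. We may therefore assume that $k$ is algebraically closed of characteristic $\ell>0$.

*Frobenius roots.* Let $q$ be a power of $\ell$ that exceeds $\deg(p_1\cdots p_N)$ and every $\deg(u_ih_i)$. Each polynomial has a unique expansion

$$\phi=\sum_{\alpha\in\{0,\dots,q-1\}^n}x^\alpha\,(\phi_\alpha)^q .$$

We call the $\phi_\alpha$ the *roots* of $\phi$. The map $\phi\mapsto\phi_\alpha$ is additive, and $(u^q\phi)_\alpha=u\phi_\alpha$. Different summands share no monomial, so

$$|\alpha|+q\deg\phi_\alpha\le\deg\phi.\tag{4.2}$$

Expanding $\phi$ in a product $v\phi$ gives

$$(v\phi)_\alpha=\sum_\beta(vx^\beta)_\alpha\,\phi_\beta .\tag{4.3}$$

By (4.2), each term on the right has degree at most

$$\frac{\deg v+|\beta|}{q}+\frac{\deg\phi-|\beta|}{q}=\frac{\deg(v\phi)}{q}.$$

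*The chain.* Put $\pi_j=p_1\cdots p_j$, with $\pi_0=1$, and $h^a=\prod_ih_i^{a_i}$. We show that all roots of $\pi_jh^a$ lie in $A$, for $a\in\{0,\dots,q-1\}^r$ and $0\le j<N$. We use descending induction on $N|a|+j$.

Let $c=(\pi_jh^a)_\alpha$. Since $\deg(\pi_jh^a)<q(\sigma+1)$, inequality (4.2) gives $\deg c\le\sigma$. Moreover

$$p_{j+1}c=\bigl(p_{j+1}^{\,q-1}\,\pi_{j+1}h^a\bigr)_\alpha .$$

We write the right side as a sum of terms $(v\phi)_\alpha$.

- If $j+1<N$, take $v=p_{j+1}^{q-1}$ and $\phi=\pi_{j+1}h^a$. The roots of $\phi$ lie in $A$ by induction.
- If $j+1=N$, substitute $\pi_N=\sum_iu_ih_i$. For each $i$, take $v=p_N^{q-1}u_i$ and $\phi=h_ih^a$. If $a_i<q-1$, the roots of $\phi$ lie in $A$ by induction. If $a_i=q-1$, then $h_i^q$ divides $\phi$, so its roots are multiples of $h_i$.

The first step of the induction has $j=N-1$ and all $a_i=q-1$, and uses only the last alternative. In every case

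$$\deg(v\phi)\le(q-1)(\deg p_{j+1}+\sigma+1).$$

So each term of (4.3) has degree at most $\sigma+\deg p_{j+1}$. Hence $p_{j+1}c\in[A]_{\sigma+\deg p_{j+1}}$, and (4.1) gives $c\in A$.

The case $a=0$, $j=0$, $\alpha=0$ gives $1\in A$. ∎

### 4.2 Proof of Proposition 3.2

We may assume $g\ne0$. For each $z\in V(h_1,\dots,h_r)\setminus V(g)$, choose a coordinate $z_j\notin\mathbb R$ and put $l_z=x_j-z_j$. By Hilbert's Nullstellensatz, a power of $g\prod_zl_z$ lies in $\langle h_1,\dots,h_r\rangle$. We apply Theorem 4.1 to the factors $g$ and $l_z$ of this power, with

$$A=\{c\in P_\sigma^{\mathbb C}: gc\in K_{\mathbb C}\}.$$

Note that $ga\in K_{\mathbb C}$ for every $a\in A\cup\{h_1,\dots,h_r\}$. We check (4.1) for $c\in P_\sigma^{\mathbb C}$.

Suppose $gc=\sum ua\in[A]_{\sigma+\deg g}$. Multiplying by $g\bar c$ gives

$$g^2c\bar c=\sum(ga)(u\bar c).$$

Each term has degree at most $2e+2\sigma\le2t-2$. Lemma 2.2(b) gives $\lambda(g^2c\bar c)=0$, so $c\in A$.

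Suppose $l_zc=\sum ua\in[A]_{\sigma+1}$. Multiplying by $g^2\bar c$ gives

$$(x_j-z_j)\,g^2c\bar c=\sum(ga)(ug\bar c).$$

Each term has degree at most $2e+2\sigma+1\le2t-1$. Hence $\lambda(x_jg^2c\bar c)=z_j\,\lambda(g^2c\bar c)$. Both values of $\lambda$ are real and $z_j$ is not. So again $\lambda(g^2c\bar c)=0$ and $c\in A$.

Theorem 4.1 gives $1\in A$, that is, $g\in K$. ∎

## 5 Curves with finitely many real points

We compare a lower and an upper bound for $\dim P_s|_Z$.

### 5.1 The lower bound

Estimates of the following kind are known, see Chardin and Philippon [6]. The form we need follows quickly from Theorem 4.1.

**Lemma 5.1.** *Let $F$ be a finite set of complex polynomials of degree at most $d$ in $\nu$ variables, and let $\Gamma$ be a set of isolated points of $V(F)$. Every function on $\Gamma$ is the restriction of a polynomial of degree at most $\nu d$.*

*Proof.* The case $\nu=0$ is trivial. Otherwise, by Lemma 2.1, the points of $\Gamma$ are isolated zeros of $\nu$ linear combinations $h_1,\dots,h_\nu$ of $F$.

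Choose a polynomial $g$, of any degree, that vanishes on $V(h_1,\dots,h_\nu)\setminus\Gamma$ and nowhere on $\Gamma$. For $z\in\Gamma$, choose $l_z$ of degree one that vanishes at $z$ and at no other point of $\Gamma$. A power of $g\prod_z l_z$ lies in $\langle h_1,\dots,h_\nu\rangle$.

Let $\Gamma'$ be the set of $z\in\Gamma$ whose indicator function is not the restriction of a polynomial of degree at most $\sigma=\nu d$. Let $A$ be the space of polynomials of degree at most $\sigma$ vanishing on $\Gamma'$. Every element of every $[A]_T$ vanishes on $\Gamma'$, so (4.1) holds for the factor $g$.

If $l_zc\in[A]_{\sigma+1}$ with $\deg c\le\sigma$, then $c$ vanishes on $\Gamma'\setminus\{z\}$. Suppose $z\in\Gamma'$ and $c(z)\neq0$. Subtracting multiples of the indicator functions of the points of $\Gamma\setminus\Gamma'$ and rescaling, we obtain the indicator function of $z$. This contradicts $z\in\Gamma'$, so $c\in A$.

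Theorem 4.1 gives $1\in A$, so $\Gamma'=\emptyset$. ∎

**Lemma 5.2.** *Let $Z$ be a union of one dimensional components of $V(I)$, of total degree $\delta$. Put $\rho=(n-1)d$. For $s\ge\rho$,*

$$\dim_{\mathbb C}P_s^{\mathbb C}|_Z\ge(s-\rho+1)\,\delta .$$

*Proof.* A general affine hyperplane $\{l=0\}$ meets $Z$ in a set $\Gamma$ of $\delta$ distinct points, none of which lies on a component of $V(I)$ outside $Z$. These points are isolated in $V(I)\cap\{l=0\}$.

Put $R_j=P_j^{\mathbb C}|_Z$ and $R_{-1}=0$. By Lemma 5.1 with $\nu=n-1$, the restriction $R_j\to\mathbb C^\Gamma$ is onto for $j\ge\rho$. Multiplication by $l$ embeds $R_{j-1}$ in its kernel. Hence $\dim R_j\ge\dim R_{j-1}+\delta$. Summing over $\rho\le j\le s$ gives the claim. ∎

### 5.2 The upper bound

The next argument adapts the count in [3, Section 3] to curves that may be singular and reducible.

**Lemma 5.3.** *Let $Z\subset\mathbb C^n$ be a variety of pure dimension one and degree $\delta$, stable under conjugation and with finitely many real points. Suppose that a real linear form $\mu$ on $P_{2s}|_Z$ satisfies $\mu(w^2)>0$ for all nonzero $w\in P_s|_Z$. Then*

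$$2\dim_{\mathbb R}P_s|_Z\le(s+1)\,\delta .$$

*Proof.* Let $C$ be the normalization of the projective closure of $Z$, regarded as a smooth curve over $\mathbb R$. It may be disconnected. It has no real point, since such a point would lie on an arc of real points and give infinitely many real points of $Z$.

Let $H$ be the pullback to $C$ of the hyperplane at infinity. It is an effective divisor of degree $\delta$. Put $L_j=H^0(C,\mathcal O(jH))$, a real vector space of rational functions containing $P_j|_Z$. Extend $\mu$ arbitrarily to $L_{2s+1}$.

Each $L_j$ is the direct sum of the corresponding spaces $L_j'$ for the connected components $C'$ of the real scheme $C$. We have $\dim L'_{s+1}>\dim L'_s$, because the $(s+1)$-st power of a general real linear polynomial lies in $L'_{s+1}\setminus L'_s$. So some nonzero $p'\in L'_{s+1}$ satisfies $\mu(p'L'_s)=0$. Adding these elements gives $p\in L_{s+1}$, nonzero on every component, with

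$$\mu(pL_s)=0 .$$

Let $E=\operatorname{div}(p)+(s+1)H$. This is an effective divisor defined over $\mathbb R$, and its coordinate ring $B$ is a real algebra of dimension $(s+1)\delta$. A trivialization of $\mathcal O(H)$ on the finite scheme $E$ gives restriction maps $r_j:L_j\to B$ with $r_{i+j}(uv)=r_i(u)r_j(v)$.

The kernel of $r_{2s+1}$ is $pL_s$. Therefore $\mu=\theta\circ r_{2s+1}$ for some linear form $\theta$ on $B$. Define the quadratic form $Q(b)=\theta(r_1(1)\,b^2)$ on $B$. Then

$$\mu(w^2)=Q(r_s(w))\qquad(w\in L_s).$$

It follows that $r_s$ is injective on $P_s|_Z$ and that $Q$ is positive definite on the image $U$.

All residue fields of $B$ are isomorphic to $\mathbb C$. By Hensel's lemma there is an $\iota\in B$ with $\iota^2=-1$. Since $Q(\iota b)=-Q(b)$, the form $Q$ is negative definite on $\iota U$. Thus $U\cap\iota U=0$, and $2\dim U\le\dim B$. ∎

### 5.3 Proof of Proposition 3.3

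Since $Z$ is stable under conjugation, $\dim_{\mathbb R}P_s|_Z=\dim_{\mathbb C}P_s^{\mathbb C}|_Z$. If $\mu$ existed, Lemmas 5.2 and 5.3 with $s=2\rho$ would give

$$2(\rho+1)\delta\le(2\rho+1)\delta .$$

This is impossible, since $\delta>0$. ∎

## 6 Arbitrary systems and Hilbert's 17th problem

Let $\tau(n,d)$ be the least $t\ge d$ for which (3.1) holds with $e=d$ for all systems of degree at most $d$ in $n$ variables. By Lemma 2.3, this means that $(\sqrt[\mathbb R]{I})_{\le d}\subseteq K(\lambda)$ for every feasible $\lambda$ of order $t$.

Let $\eta(n,d)$ be the least integer such that every nonnegative $\phi\in P_{2d}$ satisfies an identity

$$\phi\sum_ja_j^2=\sum_jb_j^2,\qquad \deg a_j\le\eta(n,d),\quad\text{not all }a_j=0.\tag{6.1}$$

This number is finite [13]. Leading forms of squares cannot cancel, so $\deg b_j\le\eta(n,d)+d$.

**Theorem 6.1.** *For all $n,d\ge1$,*

$$\tau(n,d)\le\eta(n,d+1)+2d+2\qquad\text{and}\qquad\eta(n,d)\le d\,\tau(n+1,2d).$$

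*In particular, $\tau$ is bounded by a polynomial in $n$ and $d$ if and only if $\eta$ is.*

*Proof.* *First inequality.* Put $\eta=\eta(n,d+1)$, and let $\lambda$ be feasible of order $t=\eta+2d+2$. Suppose that $g\in(\sqrt[\mathbb R]{I})_{\le d}$ does not lie in $K$. Then the subspace $S=\{a\in P_\eta:ga\in K\}$ does not contain $1$.

For $\phi\in P_{2d+2}$ and $a\in P_\eta$, put $Q_\phi(a)=\lambda(\phi g^2a^2)$. The argument has degree at most $2t-2$. By Lemma 2.2(b), $Q_\phi$ descends to a quadratic form on $P_\eta/S$, and $Q_f=0$ for $f=\sum_if_i^2$.

The form $Q_{g^2}$ is positive definite on $P_\eta/S$. Indeed, it is nonnegative, and $\lambda(g^4a^2)=0$ gives $g^2a\in K$. Then $\lambda(g^2a^2)=0$, so $a\in S$.

Put $\psi=(1+\sum_jx_j^2)^{d+1}$, and choose $\varepsilon>0$ so that $Q_{g^2-\varepsilon\psi}$ is still positive definite. The set $\{g^2\ge\varepsilon\psi\}\subset\mathbb R^n$ is compact. On it $f>0$, because $g$ vanishes on $V_{\mathbb R}(I)$. For a large constant $\Lambda$, the polynomial

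$$\phi=\Lambda f+\varepsilon\psi-g^2$$

is therefore positive on $\mathbb R^n$, while $Q_\phi$ is negative definite.

Take an identity (6.1) for $\phi$, with $\deg a_j\le\eta$ and $\deg b_j\le\eta+d+1$. Write $u^v(x)=u(x+v)$. For small $v\in\mathbb R^n$, the form $Q_{\phi^v}$ is negative definite on $P_\eta/S$, and

$$\sum_jQ_{\phi^v}(a_j^v)=\sum_j\lambda\bigl((gb_j^v)^2\bigr)\ge0 .$$

So $a_j^v\in S$ for all $j$ and all small $v$. Differentiating in $v$ shows that $S$ contains all partial derivatives of all the $a_j$. One of these is a nonzero constant, a contradiction.

*Second inequality.* Let $\phi\in P_{2d}$ be nonnegative. Put $h=y^2+\phi(x)$ and $t=\tau(n+1,2d)$. Let $R_t$ be the image in $R=\mathbb R[x,y]/\langle h\rangle$ of the polynomials of degree at most $t$, and fix a norm on $R_t$.

Suppose that no nonempty sum of squares of nonzero elements of $R_t$ is zero. The compact convex hull of $\{u^2:u\in R_t,\ \|u\|=1\}$ then misses $0$, so some linear form is positive on it. Its pullback is feasible of order $t$ for the equation $h$, and its kernel consists of multiples of $h$. But $y$ lies in $\sqrt[\mathbb R]{\langle h\rangle}$ and is not a multiple of $h$. This contradicts the choice of $t$.

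Hence $\sum_j(b_j+ya_j)^2=0$ in $R$ for some nonzero elements $b_j+ya_j\in R_t$ with $a_j,b_j\in\mathbb R[x]$. Replacing $y^2$ by $-\phi$ shows that $\deg a_j\le dt$. As $1,y$ is a basis of $R$ over $\mathbb R[x]$, we get $\phi\sum a_j^2=\sum b_j^2$. If all $a_j$ were zero, all $b_j$ would be zero too. So this is an identity (6.1). ∎

## 7 Examples

**Example 7.1 (The order is optimal up to a constant).** We use the following theorem of Grigoriev [8] and Laurent [12]; see also [10]. For odd $n\ge3$ there is a linear form $\tilde{\mathbb E}$ on the functions of $\epsilon\in\{\pm1\}^n$ with

$$\tilde{\mathbb E}(1)=1,\qquad\tilde{\mathbb E}\Bigl(\bigl(\textstyle\sum_i\epsilon_i\bigr)^2\Bigr)=0,\qquad\tilde{\mathbb E}(u^2)\ge0\ \text{ whenever }\deg u\le\tfrac{n-1}2 .$$

Let $d\ge2$ and $b=\lfloor d/2\rfloor$. Let $\chi$ be the univariate polynomial of degree less than $d$ with $\chi(j)=(-1)^j$ for $0\le j<d$. Consider

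$$f_0=\sum_{i=1}^n\chi(x_i),\qquad f_i=\prod_{j=0}^{d-1}(x_i-j)\quad(1\le i\le n).$$

Since $n$ is odd, there is no complex solution. So $1\in\sqrt[\mathbb R]{I}$, and the hypothesis of Theorem 3.1(c) holds.

Let $\nu_{+1}$ and $\nu_{-1}$ be the probability measures with weights $2^{2-d}\binom{d-1}{j}$ on the even and on the odd $j\in\{0,\dots,d-1\}$, respectively. Their moments agree up to degree $d-2$. Put $\nu_\epsilon=\bigotimes_i\nu_{\epsilon_i}$ and

$$\lambda(p)=\tilde{\mathbb E}\Bigl(\int p\,d\nu_\epsilon\Bigr).$$

Then $\lambda(1)=1$ and $\lambda(f_i^2)=0$ for $0\le i\le n$.

The monomials $1,x,\dots,x^{b-1}$ have the same Gram matrix in $L^2(\nu_{+1})$ and in $L^2(\nu_{-1})$. So both spaces embed isometrically in one Euclidean space $\mathcal H$ in such a way that the two images of each of these monomials agree.

Taking tensor products embeds every $L^2(\nu_\epsilon)$ in $\mathcal H^{\otimes n}$. The image of $x^\alpha$ depends only on those $\epsilon_i$ with $\alpha_i\ge b$. For $p\in P_t$, the function $\epsilon\mapsto\int p^2d\nu_\epsilon$ is therefore the squared norm of a vector polynomial of degree at most $\lfloor t/b\rfloor$.

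Consequently $\lambda$ is feasible, and $1\notin K(\lambda)$, whenever

$$d\le t<\frac{n+1}{2}\Bigl\lfloor\frac d2\Bigr\rfloor .$$

By Lemma 2.3, (3.1) fails at these orders for every $e$. For even $n\ge4$, leave one variable unused. The identity also fails when $t<e$. So the order $e+7nd$ is optimal up to an absolute factor for all $n\ge3$, $d\ge2$ and $e\ge0$.

**Example 7.2 (An ideal-like kernel that misses the real radical).** In [16], the kernel of $M_d$ is called ideal-like if it contains every multiple of degree at most $d$ of each of its elements.

Take $\lambda$ from Example 7.1 with $n=9$, $d=2$ and order $4$. Add a variable $y$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^9$, and put

$$\lambda'(p)=\tfrac12\lambda\bigl(p(x,1)\bigr)+\tfrac12\int p(x,0)\,d\gamma(x).$$

Then $\lambda'(1)=1$ and $M_4(\lambda')\succeq0$. Let $F$ be a basis of $\ker M_3(\lambda')$. Its span lies in $\langle y\rangle$ and contains $yf_0,\dots,yf_9$. So $F$ is a system of degree $3$ whose variety is the hyperplane $y=0$, and its real radical is $\langle y\rangle$.

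The matrix $M_3(\lambda')$ has maximum rank for $F$, since every feasible kernel contains the span of $F$. Its kernel is ideal-like, by Lemma 2.2(a) applied to $M_4(\lambda')$. Yet $y$ is not in the kernel, because $\lambda'(y^2)=\frac12$. This contradicts [16, Theorem 3.1].

**Example 7.3 (A single certificate needs exponential degree).** Consider the classical ideal

$$I=\langle x_1^d,\ x_1-x_2^d,\ \dots,\ x_{n-1}-x_n^d\rangle .$$

Its variety is the origin, so Theorem 3.1(c) applies. Suppose $x_n^{2N}+\sum_js_j^2\in I$. After substituting $x_j=z^{d^{\,n-j}}$, this polynomial is divisible by $z^{d^n}$. Lowest order terms of squares cannot cancel, so $2N\ge d^n$. Theorem 3.1 therefore cannot be obtained by bounding the degrees of such certificates.

## 8 Conclusion

Maximum rank and an ideal-like kernel do not determine the truncated real radical. When the components of dimension at least two are real, maximum rank alone does determine it, once the top $7nd$ degrees of the kernel are discarded. This holds in any dimension and whatever the multiplicities or the behaviour at infinity.

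The case not settled here is that of a component of dimension at least two whose real points are not dense. By Theorem 3.1(a), such components are the only possible obstruction at order $e+7nd$. By Theorem 6.1, an order polynomial in $n$ and $d$ for all systems exists exactly when Hilbert's 17th problem has a polynomial degree bound.

## A Proofs of Lemmas 2.1, 2.2 and 2.3

### A.1 Proof of Lemma 2.1

Choose the combinations one at a time. At each step, consider the irreducible components of the current zero set that are not contained in $V(F)$. A general linear combination of $F$ vanishes identically on none of them. After $j$ steps, all such components therefore have dimension at most $\nu-j$. Take $j=\nu$ and $j=\nu+1$. ∎

### A.2 Proof of Lemma 2.2

In both parts it suffices to treat a monomial $u$.

(a) If $p\in K_{\mathbb C}$ and $\deg p\le t-2$, then $\lambda(x_jp\cdot x_j\bar p)=\lambda(p\cdot x_j^2\bar p)=0$. So $x_jp\in K_{\mathbb C}$, and induction on $\deg u$ gives the claim.

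(b) If $\deg u\le t$, this is the definition of the kernel. Otherwise write $u=u'u''$ with $\deg u''=t$. Then $\deg(pu')\le t-1$, so $pu'\in K_{\mathbb C}$ by (a), and $\lambda(pu'\cdot u'')=0$. ∎

### A.3 Proof of Lemma 2.3

The form $\lambda+\lambda'$ is feasible and has kernel $K(\lambda)\cap K(\lambda')$. Maximality of the rank gives $K(\lambda)\subseteq K(\lambda')$. Taking for $\lambda'$ the evaluation at a point of $V_{\mathbb R}(I)$ shows that every element of $K(\lambda)$ vanishes at that point. ∎
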